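# How Fast Can the Meta-HAL Super-Learner Be? Optimal Exponents for a Library of J Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meta highly-adaptive-lasso (M-HAL) super-learner regresses an outcome on $J$ library outputs under a bound on sectional variation. It is known to approach its oracle ensemble at rate $n^{-2/3}$. We determine how far the choice of library can move this exponent, for the least squares lasso with indicator basis functions. Take Gaussian errors, uniform covariates in dimension $k$, and a Hölder ball of smoothness $s$. Up to logarithms, the best worst-case squared error at the design points is $n^{-2\sigma/(2\sigma+k)}$, where: 1) $\sigma=\min(s,J)$ for libraries built without outcomes; 2) $\sigma=\min(s,Jk)$ for libraries trained on an independent sample of size $n$. The lower bounds hold for every data-dependent variation bound. They also hold for the excess risk if that bound grows no faster than a stated power of $n$. Even a fixed library containing a linear true function cannot beat $n^{-2J/(2J+1)}$, up to logarithms. The upper bounds use a digit-interlacing transformation, with a prescribed set of knots when the exponent exceeds $2/3$. An example attains $n^{-2J/(2J+1)}$, up to logarithms, with unrestricted knots.

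## 1 Introduction

We study estimation of a regression function of $k$ covariates in two steps. A library first maps the covariates to $J$ new coordinates. The highly-adaptive-lasso (HAL) is then fitted on these coordinates.

**M-HAL super-learner:** Wang, Zhang, Caffo, Lindquist and van der Laan [1] introduced this estimator. They showed that its excess risk relative to the best ensemble of bounded sectional variation is $n^{-2/3}$, times a power of $\log n$ that grows with $J$. They stress that the library need not estimate the true function. It can be any coordinate-transformation, such as fixed functions or outputs of a pretrained network. We ask what the best transformation with $J$ coordinates can achieve.

**The number of coordinates determines the exponent:** For Hölder regression with uniform covariates and Gaussian errors, the answer is as follows, up to logarithms (Theorem 5.1).

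| Library | Smoothness that M-HAL can exploit | Rate for very smooth functions |
|---|---|---|
| Built without outcomes | $\min(s,J)$ | $n^{-2J/(2J+k)}$ |
| Trained on an independent sample | $\min(s,Jk)$ | $n^{-2J/(2J+1)}$ |

An outcome-blind coordinate is thus worth one derivative, and a trained coordinate is worth $k$. The exponent $2/3$ is the case $J=k$ of the first row and $J=1$ of the second. Additional coordinates improve it, even when they carry no additional information.

**Scope:** The table refers to squared error at the design points, with any choice of the variation bound $C$. For the excess risk we restrict $C$ to a polynomially growing range, which contains the bounded values used in [1] and the values used in our upper bounds. When the exponent exceeds $2/3$, our general upper bound uses prescribed knots, an option allowed in [1]. Theorem 4.3 removes this restriction in an example.

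**Consequences:** The general route to inference in [1] uses an excess risk of order $o(n^{-1/2})$. In the setting above, outcome-blind coordinates can deliver this if $\min(s,J)>k/2$, and cannot if $\min(s,J)<k/2$. With bounded $C$, even consistency requires $J\ge k$ (Proposition 3.4).

Also, suppose that a fixed library contains a linear true function. The discrete super-learner then has excess risk $O(1/n)$, while M-HAL with bounded $C$ is polynomially slower for every $J$. This qualifies the suggestion in [1] that M-HAL gives up nothing against the usual super-learner.

**Earlier work on rates:** The exponent $2/3$ for HAL is proved in [2, 3], and [3] shows that it is minimax over the whole variation ball. Recent reduced-rank versions have the same exponent [4]. Faster rates are known for certain piecewise constant truths [3] and for higher-order splines [5, 6]. Here the basis stays piecewise constant, the truth is smooth, and the coordinates are optimized.

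Lower bounds for the lasso under arbitrary tuning are known for specially constructed designs [7, 8]. Bellec [9] treats general designs through compatibility constants and the noise barrier. We need an explicit rate that holds for every design a library can produce.

**Sources of the methods:** Our transformation adapts the digit interlacing that Dick [10] used for higher-order numerical integration. For $J=1$ it is the Morton order, used for function approximation by Schmidt-Hieber [11]. The knots form a Smolyak grid [12]. The upper bounds use the projection argument of [7] and a dual certificate in the spirit of [13].

Lemma 3.1 builds on the link between the size of a lasso fit and its degrees of freedom [14]. A related inequality [15, (B.3)] needs a large penalty and a bound on eigenvalues, whereas ours needs neither.

### 1.1 Organization of article

Section 2 defines the model and the estimator. Section 3 gives the lower bound and Section 4 the transformations that attain it. Section 5 applies both to Hölder regression, and Section 6 is a discussion. Technical proofs are in the Appendix.

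## 2 Statistical Model

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^k$,
$$Y=Q_0(X)+\xi,$$
and $Q_0$ takes values in $[0,1]$. The error is $\xi=\psi(\gamma)$, with $\gamma$ standard normal and independent of $X$. The function $\psi$ is odd and continuously differentiable, and
$$c_\psi/(1+t^2)\le\psi'(t)\le C_\psi$$
for positive constants $c_\psi,C_\psi$. Such errors are centered and sub-Gaussian. They include Gaussian errors. They also include $\psi=\arctan/(2\pi)$, for which $Y\in[0,1]$ whenever $Q_0\in[1/4,3/4]$.

The integers $k$, $J$, and the integers $q,V$ below, are fixed, and $n$ is large. The letters $c,K$ denote positive constants depending only on these integers and on the constants in our assumptions. We write $\ell_n$ for a factor $K(\log n)^K$. All three may change between occurrences. The norm $\|\cdot\|$ is Euclidean, and $P_0$ integrates over a new observation.

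### 2.1 Coordinate-Transformations

Split the sample into $V$ equal folds, and let $v_i$ be the fold of observation $i$. The library for fold $v$ is a measurable map
$$\mathbf Q_{n,v}:[0,1]^k\to[0,1]^J.$$
It is computed from the other folds and from auxiliary data independent of the sample. Put $Z_i=\mathbf Q_{n,v_i}(X_i)$.

A library is *outcome-blind* if it uses only covariates and auxiliary data whose law does not depend on $Q_0$.

### 2.2 Family of Ensembles

For a knot $u\in[0,1]^J$, let $\phi_u(z)=1\{z\ge u\}$, with the inequality read coordinatewise. An ensemble is a function $g=\int\phi_u\,d\mu(u)$, where $\mu$ is a finite signed measure. Its sectional variation norm $\|g\|_v$ is the total variation of $\mu$.

We require $\mu$ to be supported on a knot set $\mathcal U$, which is either finite or the whole cube. The *dictionary* is
$$\mathcal A=\{(\phi_u(Z_i))_{i\le n}:u\in\mathcal U\}\subset\{0,1\}^n.$$
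It has at most $(n+1)^J$ elements.

### 2.3 M-HAL-MLE and Its Losses

The M-HAL minimum loss estimator $g_n^C$ is any minimizer of $\sum_i(Y_i-g(Z_i))^2$ subject to $\|g\|_v\le C$. Its fitted vector is the projection of $(Y_i)$ onto $C\operatorname{conv}(\pm\mathcal A)$.

This is the lasso form in which [1] computes the estimator. We impose no range constraint during fitting. Instead we apply the truncation $\tau(t)=\min(1,\max(0,t))$ afterwards. Truncation only reduces error, so our lower bounds also hold without it. Define
$$d_n(C)=\frac1n\sum_i\{\tau g_n^C(Z_i)-Q_0(X_i)\}^2,$$
$$d_0(C)=\frac1V\sum_vP_0\{\tau g_n^C\circ\mathbf Q_{n,v}-Q_0\}^2 .$$

The second loss is the excess risk denoted $d_0^{\bar V}$ in [1]. It bounds the excess risk of the average over folds, with equality if all folds use the same library. The two losses are comparable unless $C$ is large (proof in Appendix A).

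**Lemma 2.1.** *With probability $1-O(1/n)$, for all $C$ and all minimizers,*
$$d_n(C)\le Kd_0(C)+(1+C)\ell_n/n,\qquad d_0(C)\le Kd_n(C)+(1+C)\ell_n/n .$$

## 3 Lower Bound on the Convergence Rate

The argument has two parts. An accurate lasso fit must have few knots, because it pays in variance for each one. But a fit with $D$ knots takes at most $(D+1)^J$ values, which limits its accuracy. Both lemmas are proved in Appendix B.

Let $\mathcal E=\{\max_i\gamma_i^2\le4\log n\}$, so that $P(\mathcal E)\ge1-2/n$.

**Lemma 3.1.** *Fix $\theta\in[1/4,3/4]^n$, a nonempty set $\mathcal A\subset\{0,1\}^n$ with at most $(n+1)^J$ elements, and $x\ge0$. Let $\hat\theta^C$ be the projection of $\theta+\xi$ onto $C\operatorname{conv}(\pm\mathcal A)$. On $\mathcal E$, outside an event of probability $e^{-x}$, the following holds for all $C\ge0$. The vector $\hat\theta^C$ is within distance $1$ of a linear combination of at most*
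$$K\big\{(\log n)^3(\|\tau\hat\theta^C-\theta\|^2+1)+x\big\}$$
*elements of $\mathcal A$.*

**Lemma 3.2.** *Let $Q_1,\dots,Q_q$ take values in $[1/4,3/4]$, and let $(Q_1(X),\dots,Q_q(X))$ have a bounded density. With probability at least $1-2^{-n}$,*
$$\sum_{a=1}^q\sum_{i=1}^n\{\tau g_a(z_i)-Q_a(X_i)\}^2\ge cn(D+1)^{-2J/q}$$
*for all integers $1\le D\le n/\log n$, all $z_1,\dots,z_n\in[0,1]^J$, and all ensembles $g_1,\dots,g_q$ whose numbers of knots sum to at most $D$.*

We allow the library and the knots to depend on the outcomes to a limited extent.

**Condition L($b$).** The dictionary belongs to a list of at most $e^b$ sets, and this list is determined by $X_1,\dots,X_n$ and the auxiliary data.

Suppose that the knots are chosen without the outcomes $Y_1,\dots,Y_n$. Then $b=0$ for outcome-blind libraries, for libraries trained on an independent sample, and for libraries built from $Q_0$ itself. If each cross-fitted library is specified by $B$ bits, one can take $b=VB$.

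**Theorem 3.3.**

**Definitions:** *Let $Q_1,\dots,Q_q$ be as in Lemma 3.2. For each $a$, run M-HAL on the outcomes $Q_a(X_i)+\xi_i$, and call its losses $d_n^a$ and $d_0^a$. Put*
$$r_n=(n\log^3n)^{-2J/(2J+q)}.$$

**Assumptions:** *The $q$ runs use the same library. Each satisfies Condition L($b$) with $b\le n^{q/(2J+q)}$.*

**Conclusion:** *Fix $\eta>0$. With probability $1-O(1/n)$, for every choice of minimizers,*
$$\max_a\inf_{C\ge0}d_n^a(C)\ge cr_n,\qquad \max_a\inf_{C\le n^{q/(2J+q)-\eta}}d_0^a(C)\ge cr_n .$$

**Proof.** Put $M=(n\log^3n)r_n$. Then $r_n=M^{-2J/q}$, $b=o(M)$ and $M\le n/\log n$.

Condition on the covariates and the auxiliary data. Apply Lemma 3.1 with $x=b+\log n$ to each $a$ and each dictionary in its list. All these conclusions, and that of Lemma 3.2, hold together with probability $1-O(1/n)$.

On this event, suppose that there are $C_1,\dots,C_q$ with $d_n^a(C_a)\le\epsilon r_n$ for every $a$. Lemma 3.1 gives ensembles $g_a$ with at most $K\epsilon M+o(M)$ knots in total, such that
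$$\sum_{a,i}\{\tau g_a(Z_i)-Q_a(X_i)\}^2\le2q(\epsilon nr_n+1).$$
For small $\epsilon$, the number of knots is at most $\lfloor M\rfloor-1$. By Lemma 3.2 the left side is then at least $cnr_n$. Since $nr_n\to\infty$, this is impossible if $\epsilon$ is a sufficiently small constant.

The second inequality follows from Lemma 2.1, because $(1+C)\ell_n/n=o(r_n)$ in the stated range. $\square$

For $q=1$, the requirement of a common library is empty. The bound $n^{-2J/(2J+1)}$, up to logarithms, then applies to each single true function that satisfies the assumptions of Lemma 3.2.

Some limit on $C$ is needed in a statement about $d_0$ for all minimizers. Take identity coordinates and $C$ a large multiple of $n$. A linear truth plus narrow spikes through the observations is then a minimizer, and its excess risk can be arbitrarily small.

When $J<q$, a bounded $C$ fails already at the level of the oracle ensemble.

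**Proposition 3.4.** *Let $J<q$, and let $Q_1,\dots,Q_q$ be as in Lemma 3.2. For every measurable $\mathbf Q:[0,1]^k\to[0,1]^J$ and every $C\ge1$,*
$$\max_a\inf_{\|g\|_v\le C}P_0(\tau g\circ\mathbf Q-Q_a)^2\ge c\,C^{-2J/(q-J)}.$$

**Proof.** Suppose that $g_1,\dots,g_q$ have norms at most $C$ and squared errors at most $\epsilon^2\le1$. Add their total variation measures, and let $F_j$ be the $j$-th marginal distribution function of the sum. Then $0\le F_j\le qC$ and
$$|g_a(z)-g_a(z')|\le\sum_j|F_j(z_j)-F_j(z'_j)|.$$
Hence the range of $(\tau g_a)_a$ is covered by $(KC/\epsilon)^J$ balls of radius $K\epsilon$.

By Markov's inequality, $(Q_a(X))_a$ lies within $\sqrt{2q}\,\epsilon$ of this range with probability at least $1/2$. The density bound gives $1/2\le K(C/\epsilon)^J\epsilon^q$. $\square$

## 4 Coordinate-Transformations Attaining the Lower Bound

### 4.1 Digit Interlacing

Write $x\in[0,1]^q$ in binary, with a fixed convention for dyadic rationals. Merge the digits into one string $e_1,e_2,\dots$, where $e_{q(i-1)+a}$ is digit $i$ of $x_a$. Deal this string out in turn to $J$ coordinates:
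$$T(x)_j=\sum_{l\ge1}e_{J(l-1)+j}\,3^{-l},\qquad j=1,\dots,J.$$
Base $3$ serves only to make the digits of $T(x)_j$ unambiguous.

For a binary word $w$, possibly empty, let $|w|$ be its length and put $u(w)=\sum_lw_l3^{-l}$. Define
$$\mathcal U_L=\Big\{(u(w_1),\dots,u(w_J)):\sum_j|w_j|\le L\Big\}.$$
This set has at most $(L+1)^J2^L$ elements.

Let $r=\lceil s\rceil-1$. The Hölder ball $H_q^s(R)$ consists of functions on $[0,1]^q$ whose derivatives of order at most $r$ are bounded by $R$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $R$. The next lemma is proved in Appendix C.

**Lemma 4.1.** *Let $\sigma=\min(s,J)$ and $\beta=\sigma/q$. For every $f\in H_q^s(R)$ and $L\ge1$, there is an ensemble $g$ with knots in $\mathcal U_L$ such that*
$$\|g\circ T-f\|_\infty\le KL^{J-1}2^{-\beta L},$$
$$\|g\|_v\le C_L:=K\sum_{t=0}^L(t+1)^{J-1}2^{(1-\beta)t}.$$

Thus $C_L$ stays bounded when $\sigma>q$. When $\sigma=J<q$, the lemma shows that the exponent in Proposition 3.4 is sharp.

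### 4.2 Convergence Rate of M-HAL after Interlacing

**Theorem 4.2.**

**Definitions:** *Let $\mathbf S_{n,v}:[0,1]^k\to[0,1]^q$ be computed without fold $v$, and use the library $T\circ\mathbf S_{n,v}$. Let $\sigma=\min(s,J)$. Choose $2^L\asymp n^{q/(2\sigma+q)}$ and $C=C_L$.*

**Assumptions:** *Either $\mathcal U=\mathcal U_L$, or $\sigma\le q$ and $\mathcal U=[0,1]^J$.*

**Conclusion:** *For every distribution of $X$,*
$$E\{d_n(C)+d_0(C)\}\le K\inf_{f\in H_q^s(R)}\frac1V\sum_vE\,P_0(f\circ\mathbf S_{n,v}-Q_0)^2+\ell_n\,n^{-2\sigma/(2\sigma+q)}.$$

**Proof.** Put $m=2^L$, so that $m^{-2\beta}\asymp m/n$. Fix $f$ and take $g$ from Lemma 4.1. Define
$$\delta_i=(g_n^C-g)(Z_i),\qquad \zeta_i=g(Z_i)-Q_0(X_i).$$
Since $g$ is feasible, the variational inequality for a projection gives
$$\|\delta\|^2\le\langle\xi,\delta\rangle+\|\zeta\|\,\|\delta\|.\tag{1}$$

Let $\xi_v$ be the error vector of fold $v$. It is independent of the points $Z_i$ in that fold. Let $W_v$ be a subspace determined by those points, and let $\Pi_v$ be the projection onto it. Regard $\phi_u$ as a vector on the fold, and put
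$$N_v=\max_{u\in\mathcal U}|\langle\xi_v,(I-\Pi_v)\phi_u\rangle|.$$
Then $\langle\xi,\delta\rangle\le\sum_v(\|\Pi_v\xi_v\|\,\|\delta\|+2CN_v)$. With (1), this gives
$$E\|\delta\|^2\le KE\Big\{\|\zeta\|^2+\sum_v(\dim W_v+CN_v)\Big\}.$$

If $\mathcal U=\mathcal U_L$, let $W_v$ be the span of all the $\phi_u$. Then $\dim W_v\le\ell_nm$ and $N_v=0$.

If $\mathcal U$ is the whole cube, Lemma A.1 gives a space $W_v$ of dimension at most $\ell_nm$ that is within distance $\ell_n\sqrt{n/m}$ of every $\phi_u$. The sub-Gaussian maximal inequality gives $EN_v\le\ell_n\sqrt{n/m}\le\ell_nm^\beta$. In this case $\beta\le1$, so $C\le\ell_nm^{1-\beta}$.

In both cases $E\|\delta\|^2\le KE\|\zeta\|^2+\ell_nm$. Lemma 4.1 also gives
$$\frac1nE\|\zeta\|^2\le\frac2V\sum_vE\,P_0(f\circ\mathbf S_{n,v}-Q_0)^2+\ell_nm^{-2\beta}.$$
This proves the bound for $d_n$. Lemma 2.1 transfers it to $d_0$, because $C\le\ell_nm$ and $d_0\le1$. $\square$

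### 4.3 Faster Rates with Unrestricted Knots

The improvement on $n^{-2/3}$ can also occur when the minimization runs over the whole variation ball (proof in Appendix C).

**Theorem 4.3.**

**Assumptions:** *The real-valued learner $S_{n,v}$ is computed without fold $v$. Given $S_{n,v}$, the variable $S_{n,v}(X)$ lies in a known interval $[a_0,a_1]\subset[0,1]$, and has a density there between two fixed positive constants.*

**Definitions:** *Let $m=\lceil n^{1/(2J+1)}\rceil$. The library consists of the first $J$ base-$m$ digits of $(S_{n,v}-a_0)/(a_1-a_0)$, each divided by $m$. Take $\mathcal U=[0,1]^J$ and $C=a_0+(a_1-a_0)(1-m^{-J})$.*

**Conclusion:**
$$E\{d_n(C)+d_0(C)\}\le\frac KV\sum_vE\,P_0(S_{n,v}-Q_0)^2+\ell_n\,n^{-2J/(2J+1)}.$$

For example, let $Q_0(X)$ be uniform on $[1/4,3/4]$ and let $S_{n,v}=Q_0$. Then Theorem 4.3 matches Theorem 3.3 with $q=1$, up to logarithms, using $C<1$.

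## 5 Hölder Regression Example

**Theorem 5.1.**

**Assumptions:** *The covariates are uniform on $[0,1]^k$ and the errors are Gaussian. The function $Q_0$ ranges over the $[0,1]$-valued members of $H_k^s(R)$, where $R\ge1$. Knot sets may depend on the covariates and the auxiliary data. The bound $C$ may depend on all the data.*

**Conclusion:** *The infimum of $\sup_{Q_0}E\,d_n(C)$ over libraries, knot sets and selectors of $C$ equals $n^{-2\sigma/(2\sigma+k)}$ up to powers of $\log n$, where:*

1. *$\sigma=\min(s,J)$ for outcome-blind libraries;*
2. *$\sigma=\min(s,Jk)$ for libraries trained on an independent sample of size $n$ from the same distribution.*

*The same holds for $d_0$ among selectors satisfying $C\le n^{k/(2\sigma+k)-\eta}$, for any sufficiently small fixed $\eta>0$.*

**Proof.** We use the classical fact that the minimax expected squared $L^2$ error in this model has order $n^{-2s/(2s+k)}$ [16, 17].

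The same lower bound holds for $d_n$, for any estimator based on $2n$ observations. To see this, split the domain into cubes of side $\varrho\asymp n^{-1/(2s+k)}$. On each cube, perturb the constant $1/2$ by a smooth bump of height $\pm c\varrho^s$. With probability tending to one, each cube and its central half contain order $n\varrho^k$ covariates from each sample. Given such covariates, changing one sign has bounded Kullback–Leibler divergence, and squared empirical distance of order $\varrho^{2s+k}$. Assouad's lemma gives the lower bound $c\varrho^{2s}$.

*Lower bounds.* It remains to treat $s>J$ in case 1 and $s>Jk$ in case 2. Let $Q_a(x)=1/4+x_a/2$, which belongs to $H_k^s(R)$.

In case 1, couple the $k$ experiments so that they share covariates, errors and auxiliary data. They then share the library, and Theorem 3.3 applies with $q=k$ and $b=0$. Now use $\max_aE\,d^a\ge k^{-1}E\max_ad^a$ for either loss. In case 2, apply Theorem 3.3 to $Q_1$ alone, with $q=1$ and $b=0$.

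*Upper bounds.* In case 1, apply Theorem 4.2 with $q=k$, $\mathbf S_{n,v}$ the identity, and $f=Q_0$.

In case 2, let $\mathbf S_{n,v}$ be a rate-optimal estimator computed from the independent sample and truncated to $[0,1]$. Apply Theorem 4.2 with $q=1$, smoothness $J$, and $f$ the identity. The risk is at most
$$\ell_n\{n^{-2s/(2s+k)}+n^{-2J/(2J+1)}\}.$$
In both cases $C_L$ satisfies the stated restriction for small $\eta$. $\square$

## 6 Discussion

The bound in [1] becomes slightly worse as $J$ grows, but the best attainable rate becomes better. The reason is that $D$ knots in $J$ coordinates can distinguish about $D^J$ cells at a variance cost of about $D/n$. An outcome-blind library must spend these cells on all $k$ covariates. A trained library can spend them on the single variable $Q_0(X)$.

The lower bound concerns indicator ensembles. Using a learner as an offset, or adding higher-order splines, takes the estimator outside its scope. Our results give a reason to do so when the library may contain a very accurate learner. The digit transformations are meant to identify the limits of the method, and we make no claim about their finite-sample performance.

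Three cases remain open:

- We have not proved the general Hölder upper bound with unrestricted knots when the exponent exceeds $2/3$.
- For libraries cross-fitted on the outcomes, our lower bound needs Condition L, and it concerns the fits before averaging over folds.
- We have not treated the version of M-HAL that imposes $0\le g\le1$ during fitting.

## Appendix A. Proofs for the Comparison of Losses

**Lemma A.1.** *Fix $N$ points of $[0,1]^J$, regard functions as vectors of values at these points, and put $\Lambda=(\lfloor\log_2N\rfloor+1)^J$.*

*(i) For $m\ge1$, there is a subspace of dimension at most $m\Lambda$ whose distance to every $\phi_u$ is at most $(\Lambda N/m)^{1/2}$.*

*(ii) The ball $\{\|g\|_v\le C\}$ has an $\epsilon$-cover in the maximum norm whose logarithmic size is at most $(C\Lambda^2/\epsilon)\log(2N\Lambda+1)$.*

**Proof.** Rank the points in decreasing order in each coordinate, breaking ties arbitrarily. A *box* is the intersection of one dyadic block of ranks from each coordinate. Every point lies in $\Lambda$ boxes. A threshold selects an initial segment of ranks, so every $\phi_u$ is the indicator of a disjoint union of at most $\Lambda$ boxes.

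For (i), take the span of the boxes with more than $N/m$ points. There are at most $m\Lambda$ of them. The other boxes in the decomposition of $\phi_u$ contain at most $\Lambda N/m$ points in total.

For (ii), write $g$ as a combination of boxes whose absolute coefficients sum to at most $C\Lambda$. Round each coefficient toward zero to a multiple of $\epsilon/\Lambda$. Each value changes by at most $\epsilon$. The result is $\epsilon/\Lambda$ times a sum of at most $C\Lambda^2/\epsilon$ signed box indicators, and there are at most $N\Lambda$ nonempty boxes. $\square$

**Proof of Lemma 2.1.** We use the standard ghost-sample argument within one fold, conditionally on its library. Let $N=n/V$, and let $P_N$ be the empirical measure of the fold. Fix $C\ge1$ and $0<t\le1$. Consider the functions $h=\tau g\circ\mathbf Q_{n,v}-Q_0$ with $\|g\|_v\le C$.

Take two independent samples of size $N$, with counting measures $\#_1$ and $\#_2$. For $A\ge4$, let $F$ be the event that some $h$ satisfies
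$$\#_1\{|h|>2t\}\ge2\,\#_2\{|h|>t\}+A.$$
Fix a $t/2$-cover on the $2N$ points. Then swap each pair of points between the samples independently with probability $1/2$.

On $F$, some element $h'$ of the cover has a level set $S=\{|h'|>3t/2\}$ with $|S|\ge A$ and $\#_1S-\#_2S\ge|S|/3$. For a fixed $S$, Hoeffding's inequality bounds the probability of this by $e^{-A/18}$. By Lemma A.1(ii), we have $P(F)\le n^{-3}$ for $A=\ell_nC/t$.

It follows that, outside probability $4n^{-3}$, every $h$ satisfies
$$P_N(|h|>2t)\le4P_0(|h|>t)+A/N,$$
$$P_0(|h|>2t)\le4P_N(|h|>t)+2A/N.$$
Indeed, if the first inequality fails in sample 1, Markov's inequality gives $F$ conditional probability at least $1/2$. If the second fails in sample 2, Chebyshev's inequality does the same.

Take a union bound over dyadic $C\in[1,2n]$ and dyadic $t\in[1/(2n),1]$. Multiply the inequalities by $t^2$ and sum over $t$, using
$$h^2\le4n^{-2}+16\sum_tt^21\{|h|>2t\},\qquad \sum_tt^21\{|h|>t\}\le\tfrac43h^2.$$
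Averaging over folds proves the lemma for $C\le n$. For $C>n$ it is trivial, since both losses are at most $1$. $\square$

## Appendix B. Proofs for the Lower Bound

**Proof of Lemma 3.1.**

*Step 1: faces.* Fix $C$. Let $\pi$ be the projection onto the polytope $C\operatorname{conv}(\pm\mathcal A)$, and put $y=\theta+\psi(\gamma)$. Let $d$ be the dimension of the face whose relative interior contains $\pi(y)$. By Carathéodory's theorem, $\pi(y)$ is a linear combination of at most $d+1$ elements of $\mathcal A$.

Near almost every $y$, the map $\pi$ equals the projection onto the affine hull of that face. Its derivative $P$ is then an orthogonal projector of rank $d$.

Put $h=\tau\pi(y)-\theta$ and $S=\{i:0<\pi_i(y)<1\}$. Outside $S$ we have $|h_i|\ge1/4$, so $|S^c|\le16\|h\|^2$.

*Step 2: a change of variables.* Let $t=(1+4\log n)/c_\psi$, and define the Lipschitz map
$$\Gamma(\gamma)=\gamma+t\,h(\gamma).$$
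This map is injective. Suppose that $\Gamma(\gamma)=\Gamma(\gamma')$. If $\gamma_i>\gamma_i'$, then $y_i>y_i'$ and $\tau\pi_i(y)<\tau\pi_i(y')$, so $\pi_i(y)<\pi_i(y')$. The case $\gamma_i<\gamma_i'$ is symmetric. Thus $\gamma\ne\gamma'$ would give $\langle y-y',\pi(y)-\pi(y')\rangle<0$, contrary to the monotonicity of convex projections.

Let $G=\operatorname{diag}(\psi'(\gamma_i))$. Almost everywhere, the rows of $\nabla h$ indexed by $S$ are those of $PG$, and the other rows vanish. On $\mathcal E$ we have $tG\succeq I$. Hence
$$\det\nabla\Gamma=\det\big(I+tP_{SS}^{1/2}G_{SS}P_{SS}^{1/2}\big)\ge\det(I+P_{SS})\ge2^{d-|S^c|}.$$
For the last inequality, note that the vectors in the range of $P$ that are supported on $S$ form a space of dimension at least $d-|S^c|$. On this space $P_{SS}$ is the identity.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. The area formula and injectivity give $\int\varphi(\Gamma(\gamma))\,|\det\nabla\Gamma|\,d\gamma\le1$. Therefore
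$$E\Big[1_{\mathcal E}\,2^{d-16\|h\|^2}\exp\{-t\langle\gamma,h\rangle-t^2\|h\|^2/2\}\Big]\le1.$$
By Markov's inequality, on $\mathcal E$ and outside probability $e^{-x'}$,
$$d\log2\le t\langle\gamma,h\rangle+(16+t^2/2)\|h\|^2+x'.\tag{2}$$

*Step 3: the inner product.* Consider the elements of $\mathcal A$ together with the $n$ unit vectors. There are $p\le2(n+1)^J$ of them. The vector $h$ lies in the span of $\theta$ and at most $N=d+1+|S^c|$ of these vectors.

The projection of $\gamma$ onto a fixed space of dimension at most $N+1$ has norm greater than $\sqrt{N+1}+\sqrt{2w}$ with probability at most $e^{-w}$. Take $w=x'+N\log(2p)$. A union bound over all $N\ge1$ and all $p^N$ choices shows that, outside probability $e^{-x'}$,
$$t\langle\gamma,h\rangle\le Kt\|h\|\sqrt{(N+x')\log n}\le\frac{N+x'}4+K(\log n)^3\|h\|^2.$$
Insert this into (2). Since $\log2>1/4$, we obtain
$$d+1\le K\{(\log n)^3\|h\|^2+x'+1\}.\tag{3}$$

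*Step 4: all values of $C$.* On $\mathcal E$ we have $\|y\|\le n$. If $C\le1/n$, then $\|\hat\theta^C\|\le1$ and the empty combination suffices.

Next, write the projection of $y$ onto $\operatorname{span}\mathcal A$ in a basis chosen from $\mathcal A$. Cramer's rule, applied to a nonsingular integer submatrix, bounds the sum of the absolute coefficients by $n^2n!\le n^{2n}$. So $\hat\theta^C$ is constant for $C\ge n^{2n}$.

Finally, $\hat\theta^{\rho C}=\rho\,\pi(y/\rho)$ for $\rho\ge1$. Since $\pi$ is nonexpansive and $\pi(0)=0$,
$$\|\hat\theta^{\rho C}-\hat\theta^C\|\le2(\rho-1)\|y\|.$$
Cover $[1/n,n^{2n}]$ by a geometric grid of ratio $1+1/(2n)$. It has at most $n^3$ points, and every $\hat\theta^C$ with $C\ge1/n$ is within distance $1$ of the fit at a grid point. Apply (3) at all grid points with $x'=x+\log(2n^3)$. At the nearby grid point, $\|h\|^2\le2\|\tau\hat\theta^C-\theta\|^2+2$, which proves the lemma. $\square$

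**Proof of Lemma 3.2.** Fix $D$ and put $N=(D+1)^J$. Adding zero coefficients if necessary, assume that there are exactly $D$ knots.

In each coordinate, replace the entry of every point and every knot by the number of knots whose entry does not exceed it. This preserves all the values $\phi_u(z_i)$. There are therefore at most $N^{n+D}$ possible matrices of these values. There are $q^D$ ways to assign the knots to the ensembles, and $3^{nq}$ patterns of truncation. Given these choices, the array $(\tau g_a(z_i))_{i,a}$ lies in a fixed affine subspace of $\mathbb R^{nq}$ of dimension at most $D$.

The array $\Theta=(Q_a(X_i))_{i,a}$ has norm at most $\sqrt{nq}$ and density at most $K^n$. Let $0<\epsilon\le1$. The part of such a subspace within distance $2\sqrt{nq}$ of the origin is covered by $(K/\epsilon)^D$ balls of radius $\epsilon\sqrt n$. A ball of radius $2\epsilon\sqrt n$ in $\mathbb R^{nq}$ has volume at most $(9\epsilon)^{nq}$. So the probability that $\Theta$ lies within $\epsilon\sqrt n$ of any of the subspaces is at most
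$$K^nN^{n+D}\epsilon^{nq-D}.$$

Take $\epsilon=\epsilon_0N^{-1/q}$ with $\epsilon_0<1$. Since $D\le n/\log n$, the bound is at most
$$K^n\epsilon_0^{n/2}N^{2D}\le\big(Ke^{2J}\sqrt{\epsilon_0}\big)^n.$$
For a small constant $\epsilon_0$, this is at most $4^{-n}$. Sum over $D$. $\square$

## Appendix C. Proofs for the Upper Bounds

**Proof of Lemma 4.1.** We have $f\in H_q^\sigma(KR)$. Let $x^{j,l}\in[0,1]^q$ be the contribution of the digit $e_{J(l-1)+j}$ to $x$. Then $x=\sum_{j,l}x^{j,l}$, every subsum lies in the cube, and $\|x^{j,l}\|\le K2^{-Jl/q}$.

For $\mathbf l\in\{0,1,\dots\}^J$, with $|\mathbf l|=\sum_jl_j$, define
$$F_{\mathbf l}(x)=f\Big(\sum_j\sum_{l\le l_j}x^{j,l}\Big),\qquad \Delta_{\mathbf l}=\sum_{\mathbf i\in\{0,1\}^J}(-1)^{|\mathbf i|}F_{\mathbf l-\mathbf i}.$$
Terms with a negative index are zero. By telescoping, $\sum_{\mathbf l\le\mathbf l'}\Delta_{\mathbf l}=F_{\mathbf l'}$, which tends to $f$ as $\min_jl'_j\to\infty$.

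The function $\Delta_{\mathbf l}$ is an iterated finite difference of $f$, with one step $x^{j,l_j}$ for each $j$ such that $l_j>0$. Relabel so that $l_1\ge\dots\ge l_J$. Let $r=\lceil\sigma\rceil-1$, which is at most $J-1$. Put
$$\alpha_1=\dots=\alpha_r=1,\qquad\alpha_{r+1}=\sigma-r,\qquad\alpha_j=0\ \text{ for } j>r+1.$$

Write the first $r$ differences as integrals of derivatives. Use the Hölder condition for the next difference and the triangle inequality for the rest. If there are at most $r$ differences, the bounds on the derivatives suffice. In either case,
$$|\Delta_{\mathbf l}|\le K2^{-(J/q)\sum_j\alpha_jl_j}\le K2^{-\beta|\mathbf l|}.$$
The last step is Chebyshev's sum inequality, since $(\alpha_j)$ and $(l_j)$ are both nonincreasing and $\sum_j\alpha_j=\sigma$.

The value $\Delta_{\mathbf l}(x)$ depends only on the first $l_j$ digits of each $T(x)_j$. Also, $T(x)_j\ge u(w)$ exactly when its first $|w|$ digits are lexicographically at least $w$. So the indicator of a given prefix is one such threshold function or a difference of two. Each of the $2^{|\mathbf l|}$ cells on which $\Delta_{\mathbf l}$ is constant is therefore represented by an ensemble of norm at most $2^J$, with knots in $\mathcal U_{|\mathbf l|}$.

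Let $g$ represent $\sum_{|\mathbf l|\le L}\Delta_{\mathbf l}$. At most $(t+1)^{J-1}$ indices satisfy $|\mathbf l|=t$. Summing over $t\le L$ bounds the norm, and summing over $t>L$ bounds the error. $\square$

**Proof of Theorem 4.3.** Rescale the coordinates to the grid $\mathcal G=\{0,\dots,m-1\}^J$. Let $\|\cdot\|_{\mathcal G}$ be the $L^2$ norm for the uniform distribution on $\mathcal G$. On the grid,
$$g_n^C=\sum_{u\in\mathcal G}c_u\phi_u,\qquad\sum_u|c_u|\le C.$$

We compare $g_n^C$ with
$$g(z)=a_0+(a_1-a_0)\sum_jm^{-j}z_j.$$
This ensemble reproduces $S_{n,v}$ to within $m^{-J}$. Its coefficients are nonnegative and sum to $C$. Each of its knots has at most one nonzero entry. Define $\delta$ and $\zeta$ as in (1).

We have $m^J\le K\sqrt n$. By Chernoff's inequality, outside probability $1/n$ every fold has between $cnm^{-J}$ and $Knm^{-J}$ observations at each grid point. We work on this event. Its complement contributes at most $1/n$ to either expected loss.

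*Step 1: a dual certificate.* Let $\nu$ be the probability measure on $\{0,\dots,m-1\}$ with
$$\nu\{t\}=\sqrt{(t+1)/m}-\sqrt{t/m}.$$
Let $\nu_j$ be the product measure with a point mass at $m-1$ in coordinate $j$, and $\nu$ in all other coordinates. Put $\lambda=\sum_j\nu_j-(J-1)\nu^{\otimes J}$. With $\rho_j=\sqrt{u_j/m}$,
$$\omega(u):=\int\phi_u\,d\lambda=\sum_j\prod_{i\ne j}(1-\rho_i)-(J-1)\prod_i(1-\rho_i).$$

This is the probability of at most one success in independent trials with success probabilities $\rho_j$. Hence $0\le\omega\le1$, and $\omega=1$ at the knots of $g$. Moreover, $\rho_i\rho_j\le1-\omega(u)$ for $i\ne j$.

Since $m\sum_t\nu\{t\}^2\le1+\log m$, the density of $\lambda$ with respect to the uniform distribution has $L^2$ norm at most $\ell_n\sqrt m$. Therefore
$$\sum_u|c_u|(1-\omega(u))\le C-\sum_uc_u\omega(u)=\int(g-g_n^C)\,d\lambda\le\ell_n\sqrt{m/n}\,\|\delta\|.\tag{4}$$

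*Step 2: the noise.* Let $W_v$ be the space of additive functions on $\mathcal G$, evaluated on fold $v$, and let $\Pi_v$ be the projection onto it. This space contains $g$ and has dimension at most $Jm$. Pointwise,
$$0\le\phi_u(z)-\Big(1-\sum_j1\{z_j<u_j\}\Big)\le\sum_{i<j}1\{z_i<u_i,\ z_j<u_j\}.$$
Each indicator on the right has $\|\cdot\|_{\mathcal G}$-norm $\rho_i\rho_j$. Consequently
$$\|(I-\Pi_v)\phi_u\|\le K\sqrt n\,(1-\omega(u)).$$

Let $M_v$ be the maximum of $|\langle\xi_v,w\rangle|/\|w\|$ over the nonzero vectors $w=(I-\Pi_v)\phi_u$, with $M_v=0$ if there are none. These vectors are independent of $\xi_v$, so $EM_v^2\le K\log n$. By (4),
$$\langle\xi,\delta\rangle\le\sum_v\big(\|\Pi_v\xi_v\|+\ell_n\sqrt m\,M_v\big)\|\delta\|.$$
With (1), this gives $E\,d_n(C)\le KE\|\zeta\|^2/n+\ell_nm/n$. Since $m^{-2J}\le m/n$, the bound for $d_n$ follows. Lemma 2.1 gives the bound for $d_0$. $\square$
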